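# When Cross-Validation Beats the Asymptotically Optimal ε in Linear Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear support vector regression with bounded inputs, a fixed regularization constant and noise density proportional to $\exp(-|\xi/\beta|^p)$, $p>1$. The tube width ε is chosen by cross-validating the $L^p$ error. For almost every weight vector, leave-one-out is asymptotically strictly more efficient than the best fixed ε, and it attains the Cramér–Rao bound if and only if there are at most two parameters. Averaged over the weight vector, no rule for choosing ε does better. If the sample size and then the dimension tend to infinity, $K$-fold cross-validation beats the best fixed ε when the efficiency of the latter is below $1-K/((K-1)(3K-1))$, and loses when it is above. For Gaussian noise, three folds win and two lose.

## 1 Introduction

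Smola, Murata, Schölkopf and Müller [14] computed the ε that maximizes the asymptotic efficiency of Vapnik's loss [17]. For Gaussian noise it is about $0.61\sigma$, with efficiency $0.81$. They offered this as theory for a choice that had mostly been left to resampling, which raises a question: does cross-validation find the optimal ε, and what is lost by using it instead?

We show that, in the model of Section 2, leave-one-out loses nothing and in fact does better. As ε varies, the Support Vector (SV) solution traces a path of Brownian type. Leave-one-out selects the point of this path closest to the maximum likelihood estimate, and this is the best that any rule can do. We also find how many folds are needed to keep some of the gain.

Earlier data-driven methods steer ε, or a similar parameter, towards a good deterministic value [8, 12, 19]. Optimal deterministic tuning in high dimension is studied in [13]. Wang and Gao [18] obtain optimal rates for location estimation by combining mid-summaries, which are the ε–insensitive location estimates. The closest work on cross-validation is by Stone [15], who computed the efficiency of the cross-validated choice between mean and median. Dæhlen, Hjort and Hobæk Haff [1] derive limit laws for tuned estimators by two-stage arguments, whereas here ε need not converge to a constant and the limiting path is nowhere differentiable. Maillard [9] approximates cross-validation curves in density estimation locally by a convex function plus a Brownian motion. In our local limit the validation curve is correlated with the loss of the final estimator, and this correlation produces the gain.

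## 2 Support Vector Regression

We observe $y_i=w_0\cdot x_i+\xi_i$ for $i=1,\dots,\ell$. The inputs $x_i\in\mathbb R^d$ are i.i.d. and bounded, with nonsingular second moment matrix. An offset, if present, is a constant input and is regularized like the other weights. The $\xi_i$ are i.i.d., independent of the inputs, and follow the polynomial noise model of [14]:
$$\phi(\xi)\propto\exp(-\rho(\xi)),\qquad \rho(\xi)=|\xi/\beta|^p,\qquad p>1.$$
The SV machine minimizes $\frac12\|w\|^2+C\sum_i|y_i-w\cdot x_i|_\varepsilon$, where $|r|_\varepsilon=\max(0,|r|-\varepsilon)$. Both $C$ and $d$ stay fixed as $\ell\to\infty$.

After a linear change of units we may assume that $\mathrm E\,xx^\top$ is the identity, that $\|x\|\le R$, and that the Fisher information $\mathrm E\rho'(\xi)^2$ is one. The solution $\hat w_\varepsilon$ is then the unique minimizer of
$$F_\varepsilon(w)=\tfrac12\,w\cdot Aw+\sum_{i=1}^\ell|y_i-w\cdot x_i|_\varepsilon\tag{1}$$
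for a fixed positive definite $A$. With residuals $r_i=y_i-\hat w_\varepsilon\cdot x_i$, it satisfies
$$A\hat w_\varepsilon=\sum_i\alpha_ix_i,\qquad\alpha_i\in\partial|r_i|_\varepsilon .\tag{2}$$

The candidate widths form deterministic closed sets $\mathcal E_\ell\subset[0,\infty)$ with $\operatorname{dist}(\varepsilon,\mathcal E_\ell)\to0$ for every $\varepsilon\ge0$. This covers the whole half-line as well as grids that become dense. Let $\hat\varepsilon_K$ be the smallest minimizer over $\mathcal E_\ell$ of the $K$-fold cross-validation error, with equal folds and validation loss $|r|^p$. We write $K=\infty$ for leave-one-out. The machine is then retrained on all data. The procedure uses $p$ but not the noise level.

Let $S_0=0,S_1,S_2,\dots$ be the random walk with steps distributed as $\operatorname{sgn}(\xi)x$. We call $w_0$ *generic* if, almost surely, the polygon through these points misses $Aw_0$. For $d\ge2$ the polygon is a Lebesgue null set, so by Fubini's theorem almost every $w_0$ is generic.

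## 3 Asymptotic Efficiency

Put $T_\ell(\varepsilon)=\sqrt\ell(\hat w_\varepsilon-w_0)$. If a choice $\tilde\varepsilon$ makes $T_\ell(\tilde\varepsilon)$ converge in law to $\tilde T$, we define its efficiency as $d/\mathrm E\|\tilde T\|^2$. For rotation invariant limits this is the $d$-th root of the efficiency used in [14]. As in that paper, let
$$G(\varepsilon)=\mathrm P(|\xi|>\varepsilon),\qquad Q(\varepsilon)=2\phi(\varepsilon),\qquad V=G/Q^2 .$$
A fixed ε has efficiency $1/V(\varepsilon)$. Differentiation gives $V'=(2H-1)/Q$, where
$$H(\varepsilon)=\frac{\rho'(\varepsilon)G(\varepsilon)}{Q(\varepsilon)}=\int_0^\infty\exp(-u)\Big(1+\frac u{\rho(\varepsilon)}\Big)^{1/p-1}du\tag{3}$$
increases from 0 to 1 with positive derivative. Hence $V$ has a unique minimizer $\tau>0$, and $V''(\tau)>0$. We write $e^*=1/V(\tau)$ and $v=V(\tau)-1$.

Let $q=Q\circ G^{-1}$ on $(0,1]$, with $q(0)=0$. Since $q'(G(\varepsilon))=\rho'(\varepsilon)$, the function $q$ is strictly concave, and
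$$\int_0^1q'(t)^2dt=1,\qquad q(1)\,t\le q(t)\le c\,t^{3/4}.\tag{4}$$
The upper bound follows from (3), because $\rho'G^{1/4}\to0$ at infinity. Here and below, $c$ denotes positive constants that may change from line to line. The Cauchy–Schwarz inequality gives $q(t)^2<t$ for $0<t<1$, so $v>0$.

For a standard Brownian motion $B$ in $\mathbb R^d$, define
$$T(\varepsilon)=\frac{B(G(\varepsilon))}{Q(\varepsilon)},\qquad L=\int_0^1q'\,dB,\qquad D(\varepsilon)=T(\varepsilon)-L .$$
In each coordinate $\operatorname{Cov}(T(\varepsilon),L)=1=\operatorname{Var}L$. Thus $L$ is standard normal and independent of the process $D$, whose coordinates have variance $V-1$. With independent copies $(T^j,L^j)$ of $(T,L)$, set
$$\Psi_\infty=\|D\|^2,\qquad\Psi_K=\|D\|^2+\sum_{j=1}^{K-1}\Big\|L^j+\frac{T^j}{K-1}\Big\|^2 .\tag{5}$$

All three results refer to the model of Section 2.

**Theorem 1.** *(a) If $d\le2$, then for every $w_0$ the limit law of $T_\ell(\hat\varepsilon_\infty)$ is standard normal. Leave-one-out therefore has efficiency $e_{d,\infty}=1$.*

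*(b) If $d\ge3$, $w_0$ is generic and $2\le K\le\infty$, then $(\hat\varepsilon_K,T_\ell(\hat\varepsilon_K))$ converges in law to $(\varepsilon_K,T(\varepsilon_K))$, where $\varepsilon_K$ is the almost surely unique minimizer of $\Psi_K$. Call the resulting efficiency $e_{d,K}$. Then*
$$\frac1{e_{d,\infty}}=1+\frac1d\,\mathrm E\min_{\varepsilon\ge0}\|D(\varepsilon)\|^2,\qquad e^*<e_{d,\infty}<1.\tag{6}$$
*Moreover $e_{d,\infty}$ is nonincreasing in $d$, and $\varepsilon_\infty$ is not a constant.*

**Theorem 2.** *Let $d\ge1$, and let $\tilde\varepsilon$ be any sequence of measurable functions of the data. Let $\pi$ be a bounded continuous probability density on $\mathbb R^d$, and let $g\ge0$ be bounded, continuous and nondecreasing. Then*
$$\liminf_{\ell\to\infty}\int\mathrm E_{w_0}\,g(\|T_\ell(\tilde\varepsilon)\|)\,\pi(w_0)\,dw_0\ \ge\ \lim_{\ell\to\infty}\int\mathrm E_{w_0}\,g(\|T_\ell(\hat\varepsilon_\infty)\|)\,\pi(w_0)\,dw_0 .$$
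*In particular, a rule with the same limit law for almost every $w_0$ has efficiency at most $e_{d,\infty}$.*

Some averaging is needed here, since at $w_0=0$ a very wide tube recovers $w_0$ exactly.

**Theorem 3.** *Fix $2\le K\le\infty$. As $d\to\infty$,*
$$\frac1{e_{d,K}}=\frac1{e^*}+\big(\kappa_K+o(1)\big)d^{-2/3},\qquad
\kappa_K=\mathrm E\zeta^2\Big(\frac{32v^2}{Q(\tau)^2V''(\tau)}\Big)^{1/3}\Big(\frac\theta{\gamma^2}\Big)^{2/3}\Big(1-\frac{4\gamma}\theta\Big).\tag{7}$$
*Here $\zeta$ minimizes $s^2+W(s)$ for a two-sided standard Brownian motion $W$, and*
$$\gamma=\frac K{K-1},\qquad\theta=1+\frac{K^2+v}{v(K-1)^3},$$
*with $\gamma=\theta=1$ for $K=\infty$. Thus $\kappa_\infty<0$. For finite $K$ and all sufficiently large $d$, we have $e_{d,K}>e^*$ if*
$$e^*<1-\frac K{(K-1)(3K-1)},\tag{8}$$
*and $e_{d,K}<e^*$ if the opposite strict inequality holds.*

We first describe the solution path, then the point that cross-validation selects on it, and finally the efficiency of that point.

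### The Solution Path

Let $\psi_\varepsilon(r)=1\{r>\varepsilon\}-1\{r<-\varepsilon\}$, and define
$$Z_\ell(\varepsilon)=\ell^{-1/2}\sum_i\psi_\varepsilon(\xi_i)x_i,\qquad L_\ell=\ell^{-1/2}\sum_i\rho'(\xi_i)x_i .$$
The first lemma is an expansion of the kind known for regression quantiles [5, 11].

**Lemma 1.** *Uniformly on each interval $[0,b]$ we have $T_\ell=Z_\ell/Q+o_P(1)$, and $(T_\ell,L_\ell)$ converges in law to $(T,L)$.*

*Proof.* The coordinates of the functions $x\,\psi_\varepsilon(\xi-u\cdot x)$ are bounded multiples of differences of half-space indicators, so they form a Donsker class [16, Ch. 19]. Comparing covariances shows that $(Z_\ell,L_\ell)$ converges to $(B\circ G,L)$.

These functions are $L^2$-continuous in $u$, uniformly in ε, and $\mathrm E\psi_\varepsilon(\xi-s)=-\int_{\varepsilon-s}^{\varepsilon+s}\phi$. Hence the convex function $h\mapsto F_\varepsilon(w_0+h/\sqrt\ell)$ has a subgradient equal to $Q(\varepsilon)h-Z_\ell(\varepsilon)+o_P(1)$, uniformly for $\varepsilon\le b$ and bounded $h$. With probability tending to one, for all $\varepsilon\le b$ this subgradient points strictly outwards on a sphere of any given radius around $Z_\ell(\varepsilon)/Q(\varepsilon)$. The minimizer then lies inside the sphere. ∎

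Up to an affine transformation, the $L^p$ error of $w_0+h/\sqrt\ell$ on the sample is
$$\Lambda_\ell(h)=2\sum_i\big[\rho(\xi_i-h\cdot x_i/\sqrt\ell)-\rho(\xi_i)\big].$$
Local asymptotic normality [16, Thm. 7.2] gives
$$\Lambda_\ell(h)=\|h-L_\ell\|^2-\|L_\ell\|^2+o_P(1)\tag{9}$$
for each $h$, and convexity makes this uniform on bounded sets [11]. Apply (9) on a sphere of large radius $M$, and use convexity and $\Lambda_\ell(0)=0$. It follows that
$$\Lambda_\ell(h)\ge\|h\|\quad\text{for all }\|h\|\ge M,\tag{10}$$
with probability arbitrarily close to one if first $M$ and then $\ell$ are taken large.

### Wide Tubes

The difference between $d\le2$ and $d\ge3$ comes from the behaviour of the path as $\varepsilon\to\infty$.

**Lemma 2.** *(a) If $d\le2$, then $\inf_\varepsilon\|D(\varepsilon)\|=0$ almost surely.*

*(b) If $d\ge3$, then for all $b,M>0$, with $c$ depending only on $p$,*
$$\mathrm P\big(\|T(\varepsilon)\|\le M\sqrt d\text{ for some }\varepsilon\ge b\big)\le\big(cM\,G(b)^{1/4}\big)^{d-2}.\tag{11}$$
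*In particular $\|T(\varepsilon)\|\to\infty$ almost surely.*

*(c) If $d\ge3$ and $w_0$ is generic, then for every $M$,*
$$\lim_{b\to\infty}\limsup_{\ell\to\infty}\mathrm P\big(\|T_\ell(\varepsilon)\|\le M\text{ for some }\varepsilon\ge b\big)=0 .$$

*Proof.* (a) The process $B(t)/t$ is a Brownian motion in the time $1/t$. Recurrence and (4) therefore give $\liminf_{t\to0}\|B(t)\|/q(t)=0$. By (4) and the Cameron–Martin theorem, the same holds for $B-aq$, for every rational vector $a$. So the path of $T$ is dense in $\mathbb R^d$, and it comes arbitrarily close to $L$.

(b) Brownian motion started at $y$ hits the ball of radius $r$ around 0 with probability at most $(r/\|y\|)^{d-2}$. The bound $\Gamma(m+1)\ge m^m\exp(-m)$ gives
$$\mathrm E\|B(1)\|^{2-d}=2^{1-d/2}/\Gamma(d/2)\le(3/\sqrt d)^{d-2}.$$
So $B$ visits that ball after time $t$ with probability at most $(3r/\sqrt{dt})^{d-2}$. By (4), we may apply this on $[t,2t]$ with $r=cM\sqrt d\,t^{3/4}$. Summing over $t=2^{-j}G(b)$, $j\ge1$, gives (11).

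(c) Let $u_1>u_2>\dots$ be the ordered $|\xi_i|$. Let $z_k$ be the value of $\operatorname{sgn}(\xi)x$ belonging to $u_k$, and put $S_k=z_1+\dots+z_k$. This walk has the law described in Section 2. Set $\delta=MR/\sqrt\ell$ and $n_k=\#\{j\le k:u_j\le u_k+2\delta\}$.

Suppose that $\varepsilon\ge b>\delta$ and $\|T_\ell(\varepsilon)\|\le M$, and let $k=\#\{j:u_j\ge\varepsilon-\delta\}$. Every residual is within δ of its noise variable. So in (2) the points $j>k$ contribute nothing, the points with $u_j>u_k+2\delta$ contribute $z_j$, and each remaining point contributes $z_j$ times a number in $[0,1]$. Hence, for $k\ge1$,
$$\|S_k-A\hat w_\varepsilon\|\le Rn_k .\tag{12}$$
If $k=0$ or $n_k=1$, then $A\hat w_\varepsilon$ lies on the polygon through $S_0,\dots,S_k$. With probability tending to one, only values $k\le2G(b)\ell$ can occur.

Given $u_k$, the count $n_k-1$ is binomial with $k-1$ trials and success probability at most
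$$2\delta\,Q(u_k)/G(u_k)\le c\,\delta\,G(u_k)^{-1/4}.$$
Here $G(u_k)$ is the $k$-th smallest of $\ell$ uniform variables. Fix $k_0$. For $k<k_0$ the success probability is $O_P(\ell^{-1/4})$, so $n_k=1$ with probability tending to one. Then $Aw_0$ must lie within $O(\ell^{-1/2})$ of the polygon through $S_0,\dots,S_{k_0}$. Since $w_0$ is generic, this has vanishing probability.

For $k\ge k_0$, Chernoff's bound gives $G(u_k)\ge k/(2\ell)$ except with probability at most $\exp(-ck)$. A binomial variable with mean at most μ exceeds $2\mu+k^{1/4}$ with probability at most $\exp(-k^{1/4})$. Outside an event whose probability tends to zero as $k_0\to\infty$, uniformly in $\ell$, inequality (12) thus implies
$$\|S_k\|\le c\,(k^{1/4}+k^{3/4}\ell^{-1/4}).\tag{13}$$

A nondegenerate random walk in $\mathbb R^d$ satisfies $\mathrm P(\|S_k\|\le r)\le c(r/\sqrt k)^d$ for $r\ge1$ [2]. The expected number of visits to the ball of radius $2r$ from time $m$ onwards is therefore at most $cr^dm^{1-d/2}$. By Chebyshev's inequality, a visit to the ball of radius $r$ produces at least $r^2/(4d)$ such visits in expectation. Since $d\ge3$ and probabilities are at most one, we obtain
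$$\mathrm P\Big(\min_{k\ge m}\|S_k\|\le r\Big)\le cr/\sqrt m .$$
Summing over dyadic blocks, (13) holds for some $k\in[k_0,2G(b)\ell]$ with probability at most $c(k_0^{-1/4}+G(b)^{1/4})$. Now let $\ell$, $k_0$ and $b$ tend to infinity, in this order. ∎

**Lemma 3.** *For $d\ge3$ and $2\le K\le\infty$, the minimum of $\Psi_K$ is almost surely positive and attained at exactly one point.*

*Proof.* The minimum is attained by Lemma 2(b). Write $\Psi_K=\|Y(t)\|^2$ with $t=G(\varepsilon)$. The process $Y$ takes values in $\mathbb R^n$ and is driven by an $n$-dimensional Brownian motion, where $n=dK$, or $n=d$ if $K=\infty$.

Fix rationals $0<s<s'<1$. Since $q'$ is not constant on $[s,s']$, there is an absolutely continuous $f$ with $f'\in L^2$ that vanishes on $[0,s]$, equals $q$ on $[s',1]$, and has $\int_0^1q'f'=0$. Add $af$ to the Brownian motion, where $a\in\mathbb R^n$. This leaves $Y$ unchanged on $(0,s]$ and translates the curve $Y([s',1])$ by an invertible linear image of $a$.

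The curve is Hölder continuous of order above $1/3$, so it is a Lebesgue null set. Every positive level set of the distance to the curve is also null. Indeed, the gradient of the distance has norm one almost everywhere off the curve, and it vanishes almost everywhere on a level set. Hence, for almost every $a$, the shifted process has $\min_{[s',1]}\|Y\|$ different from both 0 and $\min_{(0,s]}\|Y\|$. By the theorems of Fubini and Cameron–Martin, the unshifted process has the same property almost surely. Letting $s,s'$ range over the rationals proves the claim. ∎

### Leave-One-Out

Let $\hat w^{(i)}_\varepsilon$ be trained without point $i$, and let $r_i^{(i)}$ be its residual at that point. Leave-one-out minimizes
$$\Lambda_\ell(T_\ell(\varepsilon))+\Delta_\ell(\varepsilon),\qquad\Delta_\ell(\varepsilon)=2\sum_i\big[\rho(r_i^{(i)})-\rho(r_i)\big].$$

**Lemma 4.** *We have $\Delta_\ell\ge0$. For every bounded open interval $J\subset(0,\infty)$, the infimum of $\Delta_\ell$ over $J\cap\mathcal E_\ell$ tends to zero in probability.*

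*Proof.* By (2), the functional without point $i$ has the subgradient $\alpha_ix_i$ at $\hat w_\varepsilon$. If $\alpha_i=0$, the two solutions coincide. Otherwise, monotonicity of subgradients gives $\alpha_i(r_i^{(i)}-r_i)\ge0$. Since also $\alpha_ir_i\ge0$, we get $|r_i^{(i)}|\ge|r_i|$. Hence $\Delta_\ell\ge0$.

For the second claim we look for a width at which so many points lie close to the edge of the tube that no single deletion can move it appreciably. Fix $0<\delta\le1/R$. Choose $N$ such that, with probability $\pi_N>0$, independent copies $z_1,\dots,z_N$ of $\operatorname{sgn}(\xi)x$ satisfy
$$\sum_{i=1}^N(-z_i\cdot u)_+\ge\big((d+1)R+1\big)\|u\|\quad\text{for all }u.\tag{14}$$
This is possible by the uniform law of large numbers, because $\mathrm E(-z\cdot u)_+\ge\|u\|/(2R)$. Put $\eta=\delta/(2N)$.

For the machine trained with width ε, write $z_i=\operatorname{sgn}(r_i)x_i$, and call $t_i=\ell(\varepsilon-|r_i|)$ the depth of point $i$. Let $\Omega(\varepsilon)$ be the event that exactly $N$ points have depth in $(0,2]$, that all of them have $|t_i-1|\le\eta$, and that their $z_i$ satisfy (14).

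*The event makes $\Delta_\ell$ small.* Suppose that $\Omega(\varepsilon)$ holds. Put $\varepsilon'=\varepsilon-1/\ell$, and evaluate $F_{\varepsilon'}$ at $\hat w_\varepsilon+u/\ell$ with $\|u\|=\delta$. Each residual changes by at most $1/\ell$. Points of depth above 2 have zero loss, and points of depth at most 0 have a loss that is linear in $u$. The $N$ remaining points have loss $(1-t_i-z_i\cdot u)_+/\ell$. Therefore
$$\ell\big[F_{\varepsilon'}(\hat w_\varepsilon+u/\ell)-F_{\varepsilon'}(\hat w_\varepsilon)\big]\ge\Big(A\hat w_\varepsilon-\sum_{t_i\le0}z_i\Big)\cdot u+\sum_{0<t_i\le2}(-z_i\cdot u)_+-N\eta .$$
The noise has a density, so for deterministic ε at most $d$ points have depth zero, almost surely. By (2), the first term on the right is then at least $-dR\delta$. Deleting any one point changes the left side by at most $R\delta$. By (14), the left side is thus at least $\delta/2$, with or without a deletion.

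By convexity, $\hat w_{\varepsilon'}$ and all the $\hat w^{(i)}_{\varepsilon'}$ lie within $\delta/\ell$ of $\hat w_\varepsilon$. Since $\hat w_\varepsilon\to w_0$ in probability, outside an event of vanishing probability we get
$$\Delta_\ell(\varepsilon')\le\frac{4R\delta}\ell\sum_i\rho'(|\xi_i|+1)\le c\delta .\tag{15}$$

*The event occurs for some width.* Choose deterministic widths $\varepsilon^{(1)}>\dots>\varepsilon^{(m)}$, depending on $\ell$, that converge to distinct points of $J$ and satisfy $\varepsilon^{(j)}-1/\ell\in\mathcal E_\ell$. Write $\Omega_j=\Omega(\varepsilon^{(j)})$. Let $\mathcal F_j$ record the indices and data of the points on or outside the $j$-th tube.

We use the compression property of SV machines. A given index set is this set of points exactly when its points lie on or outside the tube trained on them alone, and all other points lie strictly inside that tube. Given $\mathcal F_j$, the other points are therefore i.i.d. from the data distribution conditioned on the open tube.

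Write $\varepsilon=\varepsilon^{(j)}$. There are $\ell(1-G(\varepsilon)+o_P(1))$ such points, and the tube has probability $1-G(\varepsilon)+o_P(1)$. Given its input $x$ and before conditioning on the tube, a point has depth $t$ and residual sign $\pm$ with density
$$\ell^{-1}\phi\big(\pm(\varepsilon-t/\ell)+(\hat w_\varepsilon-w_0)\cdot x\big)=\ell^{-1}\big(\phi(\varepsilon)+o_P(1)\big),$$
uniformly in $x$ and $t\in(0,2]$. Consequently
$$\mathrm P(\Omega_j\mid\mathcal F_j)=\exp(-2Q(\varepsilon))\frac{(2\eta Q(\varepsilon))^N}{N!}\,\pi_N+o_P(1)\ge c_0+o_P(1),$$
where $c_0>0$ does not depend on $j$ or $m$.

Now let $i<j$. With probability tending to one, all points inside the $j$-th tube have depth above 2 in the $i$-th. Deleting them then changes neither the $i$-th solution nor $\Omega_i$, if depths keep the factor $\ell$. So $\Omega_i$ agrees with an event in $\mathcal F_j$ up to vanishing probability. By induction on $j$, the probability that no $\Omega_j$ occurs is at most $(1-c_0)^m+o(1)$. Since $m$ and δ are arbitrary, (15) completes the proof. ∎

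### The Selected Width

*Proof of Theorem 1.* First let $K=\infty$. Divide $[0,b]$ into short intervals and apply Lemma 4 to each. Together with (9) and the asymptotic equicontinuity of $T_\ell$, this gives
$$\Lambda_\ell(T_\ell(\hat\varepsilon_\infty))+\|L_\ell\|^2\le\min_{\varepsilon\le b}\|T_\ell(\varepsilon)-L_\ell\|^2+o_P(1)\tag{16}$$
for every $b$. By (10), $T_\ell(\hat\varepsilon_\infty)=O_P(1)$. So by (9) the left side of (16) is $\|T_\ell(\hat\varepsilon_\infty)-L_\ell\|^2+o_P(1)$.

If $d\le2$, Lemmas 1 and 2(a) now give $T_\ell(\hat\varepsilon_\infty)-L_\ell\to0$ in probability, which proves (a). If $d\ge3$, then $\hat\varepsilon_\infty$ is tight by Lemma 2(c). In every joint subsequential limit of $(T_\ell,L_\ell,\hat\varepsilon_\infty)$, inequality (16) shows that the last component minimizes $\Psi_\infty$. Lemma 3 identifies it as $\varepsilon_\infty$.

Next let $K$ be finite, and let $(T^{[k]},L^{[k]})$ be the independent limits belonging to the folds. By Lemma 1, the error of the machine trained without fold $k$, multiplied by $\sqrt{\ell/K}$, converges to $(K-1)^{-1}\sum_{j\ne k}T^{[j]}$. Jointly, $T_\ell$ converges to $K^{-1/2}\sum_kT^{[k]}$. Apply (9) in each fold. Up to a positive factor and terms free of ε, the validation error converges locally uniformly to
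$$\sum_{k=1}^K\Big\|\frac1{K-1}\sum_{j\ne k}T^{[j]}-L^{[k]}\Big\|^2 .$$
Transform the $K$ Gaussian pairs by an orthogonal matrix with first row $K^{-1/2}(1,\dots,1)$. This preserves their joint law, turns the limit of $T_\ell$ into $T$, and turns the last display into $\Psi_K$.

By (9) and (10), the centred validation error of each fold is bounded below in probability, uniformly in ε. At $\hat\varepsilon_K$ their sum is bounded above in probability, and hence so is each term. By (10), the corresponding machines have rescaled errors $O_P(1)$. Lemma 2(c), applied to one training sample, shows that $\hat\varepsilon_K$ is tight. Lemma 3 identifies the limit as before.

Since $L$ is independent of $(D,\Psi_K)$, for all $2\le K\le\infty$ we have
$$d/e_{d,K}=d+\mathrm E\|D(\varepsilon_K)\|^2 .\tag{17}$$
This gives the formula in (6), and Lemma 3 gives $e_{d,\infty}<1$. An average of $d+1$ squared coordinates is the mean of the $d+1$ averages that omit one coordinate, and the minimum of a mean is at least the mean of the minima. So $e_{d,\infty}$ is nonincreasing in $d$.

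Theorem 3, whose proof below uses only (17) from the present argument, gives $e_{d,\infty}>e^*$ for large $d$. By monotonicity this holds for all $d$. Finally, a constant $\varepsilon_\infty$ would have efficiency $1/V(\varepsilon_\infty)\le e^*$. ∎

*Proof of Theorem 2.* For a unit vector $u$, put $\bar g(r)=\mathrm E\,g(\|L+ru\|)$. This function is continuous, and it is nondecreasing in $r\ge0$ by Anderson's lemma. By Theorem 1, Lemma 2(a) and the independence of $L$ and $D$, the right side of the claimed inequality equals $\mathrm E\,\bar g(\inf\|D\|)$.

Take $w_0$ with $\pi(w_0)>0$, generic if $d\ge3$. Under the prior π, the posterior density of $h=\sqrt\ell(w-w_0)$ is proportional to $\pi(w_0+h/\sqrt\ell)\exp(-\Lambda_\ell(h)/2)$. By (9) and (10), it is within $o_P(1)$ in total variation of the normal law with mean $L_\ell$ and identity covariance. The posterior expected loss of $\hat w_{\tilde\varepsilon}$ is therefore
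$$\bar g(\|T_\ell(\tilde\varepsilon)-L_\ell\|)+o_P(1)\ \ge\ \bar g\Big(\inf_\varepsilon\|T_\ell(\varepsilon)-L_\ell\|\Big)+o_P(1).$$
By Lemmas 1 and 2, the infimum converges in law to $\inf\|D\|$. The average risk is the expectation of the posterior expected loss, so Fatou's lemma proves the inequality. For the last assertion, take $g(r)=\min(r^2,M)$ and let $M\to\infty$. ∎

### The Number of Folds

*Proof of Theorem 3.* Write $X=\|D\|^2$ and $\Psi=\Psi_K$. By (17), we have to show that
$$d^{-1/3}\,\mathrm E[X(\varepsilon_K)-X(\tau)]\to\kappa_K .$$
Both $X$ and Ψ are sums of $d$ i.i.d. processes. This is therefore a cube root problem in the sense of [7], with coordinates in place of observations. The means are
$$\mathrm EX=d\,(V-1),\qquad\mathrm E\Psi=d\,(\gamma V+\text{const}).\tag{18}$$
In this proof constants do not depend on $d$.

*Restriction to a bounded interval.* By a fourth moment bound, there is an $M$ such that $\|L\|+\Psi(\tau)^{1/2}\le M\sqrt d$ except with probability $O(d^{-2})$. Since $X\le\Psi$, this inequality implies $\|T(\varepsilon_K)\|\le M\sqrt d$. By (11), we can then fix $b>\tau$ with $\mathrm P(\varepsilon_K>b)=O(d^{-2})$.

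Replace $\varepsilon_K$ by the smallest minimizer of Ψ on $[0,b]$. At both points $0\le X\le\Psi(\tau)$, and $\mathrm E\Psi(\tau)^2=O(d^2)$. By Cauchy–Schwarz, the expectation of $X$ changes by only $O(1)$.

*Moment bounds.* For $U\in\{X,\Psi\}$ and $\tau+sd^{-1/3}\in[0,b]$, put
$$U_d(s)=d^{-1/3}\big[U(\tau+sd^{-1/3})-U(\tau)\big],\qquad\bar U_d=U_d-\mathrm EU_d .$$
By (18), $\mathrm EU_d(s)$ lies between two positive multiples of $s^2$. The increment $\bar U_d(s)-\bar U_d(s')$ is a quadratic polynomial in Gaussian variables, with variance at most $c|s-s'|$. By hypercontractivity its eighth moment is at most $c|s-s'|^4$. Kolmogorov's criterion gives tightness on bounded intervals, and the bound $\mathrm E\sup_{|s|\le S}|\bar U_d(s)|^8\le cS^4$.

The minimizer $\hat s_d$ of $\Psi_d$ has $\Psi_d(\hat s_d)\le0$. Hence
$$\mathrm P(S\le|\hat s_d|\le2S)\le\mathrm P\Big(\sup_{|s|\le2S}|\bar\Psi_d(s)|\ge cS^2\Big)\le cS^{-12}.$$
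So $\hat s_d$ is tight. Applying Cauchy–Schwarz on the shells $S=1,2,4,\dots$ gives
$$\mathrm EX_d(\hat s_d)^2\le c+c\sum_SS^4S^{-6}\le c .$$
Thus $X_d(\hat s_d)$ is uniformly integrable.

*The local limit.* Let $Y$ be one of the independent scalar processes whose squares are summed in (5). Its increments from τ to $\tau+h$ and to $\tau+h'$ have covariance
$$\lambda\min(|h|,|h'|)\,1\{hh'>0\}+O(h^2+h'^2),$$
and each increment has covariance $O(|h|)$, respectively $O(|h'|)$, with $Y(\tau)$. By Isserlis' formula, the increments of $Y^2$ have a covariance of the same form, with λ replaced by $4\lambda\,\mathrm EY(\tau)^2$.

For a coordinate of $D$ we have $\lambda=1/Q(\tau)$ and $\mathrm EY(\tau)^2=v$. For a coordinate of $L^j+T^j/(K-1)$ we have
$$\lambda=\frac1{(K-1)^2Q(\tau)},\qquad\mathrm EY(\tau)^2=\frac{K^2+v}{(K-1)^2}.$$
Put $a=V''(\tau)/2$ and $\omega^2=4v/Q(\tau)$. The fourth moments of the $d$ rescaled summands add up to $O(1/d)$, so Lyapunov's theorem applies. Jointly and locally uniformly, we obtain the limits in law
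$$X_d(s)\to as^2+\omega W_0(s),\qquad\Psi_d(s)\to\gamma as^2+\omega\sqrt\theta\,W(s).$$
Here $W_0$ and $W$ are two-sided standard Brownian motions. Since $\Psi-X$ is independent of $X$, the process $W_0-\theta^{-1/2}W$ is independent of $W$.

The second limit has an almost surely unique minimizer $\hat s$. By Brownian scaling, $\hat s$ is distributed as $(\omega\sqrt\theta/(\gamma a))^{2/3}\zeta$. We now use Groeneboom's identity $\mathrm EW(\zeta)=-4\,\mathrm E\zeta^2$ (see [3] and [6, Eq. (1.8)]). After scaling it reads $\mathrm E[\omega\sqrt\theta\,W(\hat s)]=-4\gamma a\,\mathrm E\hat s^2$. Therefore
$$\mathrm EX_d(\hat s_d)\to a\,\mathrm E\hat s^2+\omega\,\theta^{-1/2}\,\mathrm EW(\hat s)=a\,\mathrm E\hat s^2\Big(1-\frac{4\gamma}\theta\Big)=\kappa_K .$$

Finally, for finite $K$,
$$(K-1)^3(4\gamma-\theta)=K\big(3K^2-5K+1-K/v\big).$$
Substituting $v=1/e^*-1$ shows that the sign changes as stated in (8). ∎

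## 4 Examples and Conclusions

Condition (8) depends on the noise only through the optimal efficiency $e^*$ of [14]. Its right side increases with $K$ and tends to one.

### Gaussian Noise

Take $\sigma=1$. Then $H(0.61)<\frac12<H(0.615)$. Also $e^*=4\tau\phi(\tau)$, and $\varepsilon\phi(\varepsilon)$ increases on $(0,1)$. This gives
$$3/5<0.808<e^*<0.8123<13/16 .$$
More precisely $\tau=0.6120$ (printed as 0.6166 in [14]) and $e^*=0.8098$, in agreement with Mosteller's best pair of order statistics [10]. The outer numbers are the thresholds (8) for two and three folds. For large $d$, two folds therefore lose to the best fixed ε, and three or more win. With $\mathrm E\zeta^2=0.26356$ from [4], formula (7) gives the following values.

| $K$ | 2 | 3 | 5 | 10 | leave-one-out |
|---|---|---|---|---|---|
| threshold (8) | 3/5 | 13/16 | 51/56 | 251/261 | 1 |
| $\kappa_K$ | +0.60 | −0.01 | −0.45 | −0.77 | −1.09 |

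### Nearly Laplacian Noise

We have $e^*\ge1/V(0)=1/(\Gamma(1/p)\,\Gamma(2-1/p))$, which tends to one as $p\downarrow1$. Hence any given finite number of folds loses to the best fixed ε when $p$ is close enough to 1 and $d$ is large. Leave-one-out still wins for every $p>1$.

### Scope

The optimum of [14] is thus an optimum among fixed widths. Among widths chosen from the data, the optimal efficiency in the sense of Theorem 2 is $e_{d,\infty}$, and leave-one-out attains it. The linear scaling found in [14] survives in distribution: for $d\ge3$, the limit of the selected ε is the noise level times a random factor whose law depends only on $p$, $d$ and $K$.

These results concern limit laws in a correctly specified linear model, with a validation loss that matches the shape of the noise. They do not cover kernels of infinite rank, a dimension that grows with the sample, or simultaneous tuning of $C$. We prove no rates of convergence and report no simulations. The leave-one-out limit rests on rare configurations at the edge of the tube, and for $d=2$ also on planar recurrence, so it may be approached slowly.
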